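# The Minimal Error of Uniform Recovery from Noisy Coefficients of Orthogonal Series

Claude

*Autonomous unpublished manuscript*

We consider the uniform recovery of a function from its coefficients in an orthonormal system, observed in Gaussian white noise, when the function lies in the associated Sobolev ellipsoid. Under the growth and Lipschitz assumptions of Mathé and Pereverzev we show that the minimal error equals one half of an explicit deterministic quantity, up to a remainder controlled by an overlap number of the system. If the Lipschitz exponent $\rho$ is at most twice the growth exponent $\nu$, the remainder has no logarithmic factor, and $\nu$ can be replaced by $(\nu+\rho)/3$ in the known rates. Examples show that the new rates are attained, that the threshold $\rho=2\nu$ is sharp, and that all summation methods may miss the minimal order by a power of the logarithm.

*Key Words:* orthogonal series; Gaussian white noise; minimax error; optimal recovery; Haar system.

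## 1. INTRODUCTION

Let $\{\varphi_k,\ k=1,2,\dots\}$ be an orthonormal system of bounded real functions in $L_2[0,1]$. We want to reconstruct $y=\sum_k y_k\varphi_k$ in the supremum norm from the data
$$y_{\delta,k}=y_k+\delta\xi_k,\qquad k=1,2,\dots,$$
where the $\xi_k$ are independent standard Gaussian variables. The problem is ill-posed, and we assume a priori that $y$ belongs to
$$W:=\Big\{y=\sum_k y_k\varphi_k:\ \|y\|_\mu^2:=\sum_k k^{2\mu}y_k^2\le1\Big\}.$$
The *minimal error* is
$$e(\delta):=\inf_S\ \sup_{y\in W}\ \mathbf E\|y-S(y_\delta)\|_\infty ,$$
where $S$ runs through all methods, linear or not, whose errors are measurable. We write $e^{\det}(\delta)$ for the same quantity with the expectation replaced by the supremum over $\|\xi\|_{l_2}\le1$. Throughout, $0<\delta\le\frac12$ and $L:=\log(1/\delta)$. The letters $C,c$ denote positive constants independent of $\delta$.

Mathé and Pereverzev [6] studied systems satisfying
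$$\sum_k k^{-2\nu}\|\varphi_k\|_\infty^2<\infty \tag{$M_\nu$}$$
or
$$\|\varphi_k\|_\infty\asymp k^\beta . \tag{$K^\beta$}$$
In the second case we always put $\nu:=\beta+\frac12$. For white noise they also assumed that, for some $\rho>0$,
$$|\varphi_k(s)-\varphi_k(t)|\le Ck^\rho\|\varphi_k\|_\infty|s-t|. \tag{1}$$
Using *summation methods*, that is, finite sums $\sum_k\alpha_ky_{\delta,k}\varphi_k$, they proved for $\mu>\nu$ that
$$e^{\det}(\delta)\le C\delta^{1-\nu/\mu},\qquad e(\delta)\le C(\delta\sqrt L)^{1-\nu/\mu}; \tag{2}$$
see [6, Theorems 2.1 and 3.1].

Sharper results are known in particular settings. For deterministic noise, exact orders were found for Chebyshev polynomials by Semenova and Solodky [8] and for Hermite functions by Solodky and Volynets [9, 10]. For Gaussian noise and Hölder classes, Korostelev [4] and Donoho [2] found the exact asymptotics of the minimal error. Donoho identified it with the error of a pointwise problem with deterministic noise at a logarithmically enlarged level, and Gaïffas [3] treated nonuniform designs. On the classical Sobolev classes, Tsybakov [12] obtained exact constants for adaptive estimation and bounds for the loss caused by adaptation. These Gaussian results rest on translating and dilating one extremal function, which is not possible for a general system. Our aim is to replace (2) by a two-sided formula for the individual system.

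We say that the system belongs to class $(P_\sigma)$, $\sigma>0$, if there are constants $C_0,q\ge 1$ and, for each $n$, a partition $\mathcal P_n$ of $[0,1]$ into at most $C_0n^q$ sets, called *cells*, such that
$$\mathbf E\sup_{t\in I}\Big|\sum_{k\le n}\xi_k\varphi_k(t)\Big|\le C_0n^\sigma,\qquad I\in\mathcal P_n. \tag{$P_\sigma$}$$
The *overlap number* $Q_n$ is the least number $Q_n\ge1$ for which
$$\#\Big\{I\in\mathcal P_n:\ \sup_I|p|>\eta\, n^\sigma\|p\|_2\Big\}\le Q_n\eta^{-q} \tag{3}$$
holds for all $0<\eta\le1$ and all $p\in\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. We call such $p$ polynomials of order $n$. Trivially $Q_n\le C_0n^q$.

For $\mu>\sigma$ put
$$\gamma:=1-\sigma/\mu,\qquad N:=\lceil\delta^{-1/\mu}\rceil .$$
The local problem with deterministic noise of level $\lambda$ is described by the modulus
$$\omega_I(\lambda):=\sup\{|y(t)|:\ t\in I,\ y\in W,\ \|y\|_2\le\lambda\}.$$
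We give every cell its own noise level and define, for $Q\ge1$,
$$\Omega_Q(\delta):=\inf\Big\{\max_{I\in\mathcal P_N}\omega_I(\delta a_I):\ a_I\ge0,\ \sum_{I\in\mathcal P_N}e^{-a_I^2/2}\le Q\Big\},\qquad \Omega:=\Omega_1. \tag{4}$$
Once the partition is fixed, this quantity depends only on the functions $|\varphi_k|$.

Our main result, Theorem 2.1, gives for every system of class $(P_\sigma)$ and every $\mu>\sigma$
$$\Big|e(\delta)-\tfrac12\Omega(\delta)\Big|\le C\Big(\delta\sqrt{1+\log Q_N}\Big)^\gamma .$$
No homogeneity in $t$ and no regular behavior in $k$ is required.

In Section 3 we show that $(M_\nu)$ or $(K^\beta)$, together with (1), implies $(P_\sigma)$ with $\sigma=\min\{\nu,(\nu+\rho)/3\}$. Hence for $\rho<2\nu$ both bounds in (2) improve by a power of $\delta$. For $\rho\le2\nu$ orthonormality alone keeps $Q_n$ bounded, so that $e(\delta)=\frac12\Omega(\delta)+O(\delta^\gamma)$. For $\rho>2\nu$ this last formula can fail. Our bounds still apply there, but we do not claim that they determine the order of $e(\delta)$ for every system. Section 4 evaluates the formula for the Haar system and some other classical systems.

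## 2. SYSTEMS FROM CLASS $(P_\sigma)$

In this section the system is of class $(P_\sigma)$ and $\mu>\sigma$. Constants depend only on $\mu,\sigma,q,C_0$. Let $S_ny:=\sum_{k\le n}y_k\varphi_k$. We begin with estimates of the kind used in [6].

**PROPOSITION 2.1.** *For $n\ge1$ and $\lambda\ge0$,*
$$\|S_ny\|_\infty\le Cn^\sigma\|y\|_2,\qquad \|y-S_ny\|_\infty\le Cn^{\sigma-\mu}\|y\|_\mu,\qquad \omega_I(\lambda)\le C\lambda^\gamma. \tag{5}$$
*The function $\omega_I$ is nondecreasing and $\omega_I(\lambda)/\lambda$ is nonincreasing. In particular, $\omega_I$ is continuous and subadditive.*

*Proof.* Condition $(P_\sigma)$ implies $\sum_{k\le n}\varphi_k(t)^2\le Cn^{2\sigma}$, which gives the first bound. Applying it to the blocks $2^in<k\le2^{i+1}n$ and summing gives the second. For $0<\lambda\le1$ the third follows with $n=\lceil\lambda^{-1/\mu}\rceil$, and $\omega_I$ is constant for $\lambda\ge1$. The quotient $\omega_I(\lambda)/\lambda$ is nonincreasing because $sW\subset W$ for $0\le s\le1$. ∎

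Taking all $a_I$ equal in (4), we obtain
$$\Omega(\delta)\le\max_I\omega_I(C\delta\sqrt L)\le C(\delta\sqrt L)^\gamma. \tag{6}$$

We abbreviate
$$Q:=Q_N,\qquad \kappa:=\sqrt{1+\log Q},\qquad \tau:=\delta^\gamma,\qquad \tau_Q:=(\delta\kappa)^\gamma .$$
Then $\delta N^\sigma\asymp N^{\sigma-\mu}\asymp\tau\le\tau_Q$ and $\delta\kappa\le C$. We identify polynomials of order $N$ with vectors in $\mathbb R^N$ and put $W_N:=W\cap\mathbb R^N$. For $I\in\mathcal P_N$ we use the seminorm
$$|z|_I:=\max_{j\le N}\ \sup_{t\in I}|S_jz(t)|\le CN^\sigma\|z\|_2. \tag{7}$$

The first lemma is a form of the optimality of Tikhonov regularization in Hilbert spaces; compare Melkman and Micchelli [7].

**LEMMA 2.1.** *Let $g\in W_N$ and $g=h+z$, where $h,z\in\mathbb R^N$ and $\|h\|_2\le\lambda$. Then $\sup_I|g|\le\omega_I(\lambda)+|z|_I$.*

*Proof.* For $\alpha\in[0,\infty]$ let $w_k:=(1+\alpha k^{2\mu})^{-1}$ and $x_k^\alpha:=w_kh_k+(1-w_k)g_k$. For finite $\alpha$, convexity of the square gives
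$$\|x^\alpha\|_2^2+\alpha\|x^\alpha\|_\mu^2=\sum_k\frac{(x_k^\alpha)^2}{w_k}\le\|h\|_2^2+\alpha\|g\|_\mu^2\le\lambda^2+\alpha .$$
Hence the closed sets $\{\alpha:\|x^\alpha\|_2\le\lambda\}\ni0$ and $\{\alpha:\|x^\alpha\|_\mu\le1\}\ni\infty$ cover $[0,\infty]$. By connectedness they have a common point $\alpha$, and for it $\sup_I|x^\alpha|\le\omega_I(\lambda)$. Finally, with $w_{N+1}:=0$,
$$g-x^\alpha=\sum_{j\le N}(w_j-w_{j+1})S_jz .$$
The weights are nonnegative and their sum is at most one. ∎

**LEMMA 2.2.** *Let $D_I(x)$ be the Euclidean distance from $x\in\mathbb R^N$ to $A_I:=\{z:|z|_I\le4C_0N^\sigma\}$. For a standard Gaussian vector $\xi\in\mathbb R^N$ and $r\ge0$ we have $\mathbf P(D_I(\xi)>r)\le e^{-r^2/2}$.*

*Proof.* By Lévy's inequality [5, Chap. 2] and Markov's inequality,
$$\mathbf P(\xi\notin A_I)\le2\,\mathbf P\big(\sup\nolimits_I|S_N\xi|>4C_0N^\sigma\big)\le\tfrac12 .$$
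By the Gaussian isoperimetric inequality [5, Chap. 1], the closed $r$-neighborhood of a set of measure at least $\frac12$ has measure at least $1-e^{-r^2/2}$. ∎

The next lemma shows that the high frequencies of a fixed function are visible on few cells only. This is the reason for the factor $\frac12$.

**LEMMA 2.3.** *There are constants $c_1,b,C$ such that, for every $f\in W_N$, the indices*
$$j_I(f):=\min\{j\in\{1,\dots,N\}:\ |f-S_jf|_I\le c_1\tau_Q\}$$
*satisfy*
$$\delta\kappa\, j_I(f)^\sigma\le C\tau_Q\qquad\text{and}\qquad\sum_{I\in\mathcal P_N}\Big(\frac{j_I(f)}N\Big)^b\le CQ. \tag{8}$$

*Proof.* Let $j_0:=\lceil(\delta\kappa)^{-1/\mu}\rceil\le N$. The tail bound in (5), applied to the partial sums of $f$, gives $|f-S_{j_0}f|_I\le C\tau_Q$. For large $c_1$ we therefore have $j_I(f)\le j_0\le C(\delta\kappa)^{-1/\mu}$, which is the first claim.

Now fix $1\le j\le N$, and put $g:=f-S_jf$ and $B:=(N/j)^\mu$. Then $\|g\|_2\le j^{-\mu}\le B\delta$. Sort the indices $l\le N$ according to the integer part of $\|S_lg\|_2^2/\delta^2$. There are at most $B^2+1$ groups. Two partial sums from the same group differ by at most $\delta$ in $L_2$, hence by at most $C\tau$ uniformly.

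Choose one partial sum from each group. By (3) with $\eta=1/B$, each of them exceeds $\delta N^\sigma$ in modulus on at most $QB^q$ cells. On all other cells $|g|_I\le C\tau$. Thus, for large $c_1$,
$$\#\{I:j_I(f)>j\}\le2Q(N/j)^{\mu(q+2)}.$$
Together with $\#\mathcal P_N\le C_0N^q$ this gives $\#\{I:j_I(f)\ge j\}\le CQ(N/j)^{b-1}$ for $1\le j\le N$, where $b:=1+\max\{q,\mu(q+2)\}$. The cells with $2^{-s-1}<j_I(f)/N\le2^{-s}$ therefore contribute at most $CQ2^{-s}$ to the sum in (8). It remains to sum over $s\ge0$. ∎

For the lower bound we need a standard change of measure. Let $\mathbf P_g$ be the law of the data when $y=g$.

**LEMMA 2.4.** *If $0<x\le a$ and $\|g\|_2\le\delta(a-x)$, then every event $A$ satisfies*
$$\mathbf P_g(A)\le e^{-x^2/2}+e^{(a^2-x^2)/2}\,\mathbf P_0(A).$$

*Proof.* Put $s:=\|g\|_2/\delta$. Under $\mathbf P_g$ the logarithm of $d\mathbf P_g/d\mathbf P_0$ is normal with mean $s^2/2$ and variance $s^2$. It exceeds $s^2/2+sx$ with probability at most $e^{-x^2/2}$, and $s^2/2+sx\le(a^2-x^2)/2$. ∎

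We can now state the main theorem.

**THEOREM 2.1.** *Let the system be of class $(P_\sigma)$, let $\mu>\sigma$, and let $Q=Q_N$. Then*
$$\Big|e(\delta)-\tfrac12\Omega(\delta)\Big|\le C\Big(\delta\sqrt{1+\log Q}\Big)^\gamma \tag{9}$$
*and*
$$\tfrac12\Omega_Q(\delta)-C\delta^\gamma\le e(\delta)\le\Omega(\delta)+C\delta^\gamma. \tag{10}$$
*The upper bounds are achieved by methods which use only $y_{\delta,1},\dots,y_{\delta,N}$ and which return continuous functions if the $\varphi_k$ are continuous.*

*Proof. Step 1: a discrepancy.* Fix $a_I\ge0$ with $\sum_Ie^{-a_I^2/2}\le1$ and put $\varepsilon:=\max_I\omega_I(\delta a_I)$. To every $f\in W_N$ we assign radii $r_I(f)$. For the proof of (10) we take $r_I(f):=a_I$. For the proof of (9) we take
$$r_I(f):=\min\Big\{a_I,\ \sqrt{2\log Q+2b\log(N/j_I(f))}\Big\}. \tag{11}$$
In both cases $\sum_Ie^{-r_I(f)^2/2}\le C$, by (8). With $Y:=(y_{\delta,k})_{k\le N}$ define
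$$Z(f):=\max_I\Big(D_I\big((Y-f)/\delta\big)-r_I(f)\Big)_+ .$$
For each $I$, the vector $Y-f$ is the sum of an element of $\delta A_I$, a vector of length at most $\delta Z(f)$, and a vector of length at most $\delta r_I(f)$.

Let $f,f'\in W_N$ and fix a cell $I$. Write $r:=r_I(f)$, $r':=r_I(f')$ and $\zeta:=1+Z(f)+Z(f')$. Subtracting the two decompositions and using (7), we obtain
$$f-f'=h+z,\qquad\|h\|_2\le\delta(r+r'),\qquad|z|_I\le C\tau\zeta. \tag{12}$$

*Step 2: the distance between two candidates.* If $r=r'=a_I$, Lemma 2.1 applied to $(f-f')/2$ on every cell yields
$$\|f-f'\|_\infty\le2\varepsilon+C\tau\zeta. \tag{13}$$
We claim that with the radii (11)
$$\|f-f'\|_\infty\le\varepsilon+C\tau_Q\zeta. \tag{14}$$
Fix $I$ and put $a:=a_I$. By symmetry we may assume $j:=j_I(f)\ge j':=j_I(f')$.

Suppose first that $a\le(N/j)^\sigma$. Write
$$f-f'=(f-S_jf)-(\mathrm{Id}-S_j)(f'-S_{j'}f')+S_jh+S_jz .$$
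On $I$ the four terms are bounded, respectively, by $c_1\tau_Q$, by $2c_1\tau_Q$, by $Cj^\sigma\delta a\le C\tau$, and by $C\tau\zeta$. So $\sup_I|f-f'|\le C\tau_Q\zeta$.

Suppose now that $a>(N/j)^\sigma$. Then $a>1$ and
$$r\le\min\{a,\ C\kappa+C\sqrt{\log a}\},\qquad r+r'\le C\kappa+C\sqrt{\log(N/j')}. \tag{15}$$
Put $g:=f-S_{j'}f\in W_N$ and $g':=f'-S_{j'}f'$. Then
$$f-f'=S_{j'}(f-f')+g-g',\qquad |g'|_I\le c_1\tau_Q .$$
The function $x^\sigma\sqrt{\log(1/x)}$ is bounded on $(0,1]$. Hence (5), (8), (12) and (15) give
$$\sup_I|S_{j'}(f-f')|\le|z|_I+C\delta (j')^\sigma\Big(\kappa+\sqrt{\log(N/j')}\Big)\le C\tau_Q\zeta .$$
To bound $g$ we apply Lemma 2.1 to the decomposition
$$g=(h-S_{j'}h)+\big[(z-S_{j'}z)+g'\big].$$
Since $r'\le a$, it gives $\sup_I|g|\le\omega_I(\delta(a+r))+C\tau_Q\zeta$. By Proposition 2.1,
$$\omega_I(\delta(a+r))\le(1+r/a)\,\omega_I(\delta a)\le\varepsilon+C\tau\, ra^{\gamma-1}.$$
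If $a\le\kappa$, then $ra^{\gamma-1}\le a^\gamma\le\kappa^\gamma$. If $a>\kappa$, then (15) and $\gamma<1$ give $ra^{\gamma-1}\le C\kappa^\gamma+C$. In both cases $\tau ra^{\gamma-1}\le C\tau_Q$, and (14) follows.

*Step 3: the method.* Inequalities (13) and (14) hold for all data. They can be written as $\|f-f'\|_\infty\le R(f)+R(f')$, where
$$R(f):=\varepsilon+C\tau(1+Z(f))\qquad\text{and}\qquad R(f):=\tfrac12\varepsilon+C\tau_Q(1+Z(f)),$$
respectively. Let $F\subset W_N$ be a finite $\delta$-net of $W_N$ in the Euclidean norm. As in McShane's extension formula, put
$$S(y_\delta)(t):=\min_{f\in F}\{f(t)+R(f)\}.$$
For $f,f'\in F$ we have $f'(t)+R(f')\ge f(t)-R(f)$. Therefore $\|S(y_\delta)-f\|_\infty\le R(f)$ for every $f\in F$.

Given $y\in W$, choose $f\in F$ with $\|S_Ny-f\|_2\le\delta$. Then $\|y-f\|_\infty\le C\tau$ by (5), and $D_I((Y-f)/\delta)\le1+D_I(\xi)$. By Lemma 2.2, for $u\ge0$,
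$$\mathbf P(Z(f)>1+u)\le\sum_Ie^{-(r_I(f)+u)^2/2}\le Ce^{-u^2/2}.$$
So $\mathbf EZ(f)\le C$, and the expected error is at most $\varepsilon+C\tau$ and $\frac12\varepsilon+C\tau_Q$, respectively. Choosing $(a_I)$ with $\varepsilon\le\Omega(\delta)+\tau$ proves both upper bounds.

*Step 4: the lower bounds.* Let $0<\varepsilon<\Omega_Q(\delta)$. We show that $e(\delta)\ge\varepsilon/2-C\tau$. For this we may assume that $\varepsilon/\tau$ exceeds a large constant.

Let $\mathcal I$ be the set of cells for which $\omega_I$ takes a value greater than $\varepsilon$. For $I\in\mathcal I$ choose, by continuity, $a_I$ with $\omega_I(\delta a_I)=\varepsilon$. Then
$$\sum_{I\in\mathcal I}e^{-a_I^2/2}\ge Q.$$
Indeed, otherwise we could take $a_I$ very large on the remaining cells and get $\Omega_Q(\delta)\le\varepsilon$. So there are probabilities $(\pi_I)_{I\in\mathcal I}$ with $\pi_I\le Q^{-1}e^{-a_I^2/2}$.

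By (5) we have $\varepsilon\le C\tau a_I^\gamma$. Hence $a_I\ge c\varepsilon/\tau$ is large, and $x_I:=\sqrt{2(q+1)\log a_I}$ lies in $(0,a_I]$. Choose $f_I\in W$ with $\|f_I\|_2\le\delta a_I$ and $\sup_I|f_I|\ge\varepsilon-\tau$, and put
$$g_I:=(1-x_I/a_I)\,S_Nf_I\in W_N .$$
Then $\|g_I\|_2\le\delta(a_I-x_I)$. Since $\varepsilon x_I/a_I\le C\tau x_Ia_I^{\gamma-1}\le C\tau$, there is a constant $c_2$ such that
$$\sup_I|g_I|\ge2R+\delta N^\sigma,\qquad R:=\varepsilon/2-c_2\tau>0 .$$

For an arbitrary method $S$ consider the random set
$$\Lambda:=\{I\in\mathcal I:\ \|S(y_\delta)-g_I\|_\infty<R\}.$$
If $I,J\in\Lambda$, then $\|g_I-g_J\|_\infty<2R$, and so $\sup_J|g_I|>\delta N^\sigma$. By (3) with $\eta=1/a_I$, it follows that $\#\Lambda\le Qa_I^q$ for every $I\in\Lambda$. Consequently, for all data,
$$\sum_{I\in\Lambda}e^{-x_I^2/2}=\sum_{I\in\Lambda}a_I^{-q-1}\le Q\max_{I\in\mathcal I}a_I^{-1}\le CQ\tau/\varepsilon .$$
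Lemma 2.4 now gives
$$\sum_I\pi_I\mathbf P_{g_I}(I\in\Lambda)\le\max_Ie^{-x_I^2/2}+\frac1Q\,\mathbf E_0\sum_{I\in\Lambda}e^{-x_I^2/2}\le\frac{C\tau}\varepsilon .$$
For some $g_I$ the expected error is therefore at least $R(1-C\tau/\varepsilon)\ge\varepsilon/2-C\tau$. This completes the proof of (10).

Finally, if $(a_I)$ is admissible for $\Omega_Q$, then $(a_I+\sqrt{2\log Q})$ is admissible for $\Omega$. Subadditivity and (5) give $\Omega\le\Omega_Q+C\tau_Q$, and the lower bound in (9) follows. ∎

*Remark 2.1.* The comparison of white noise with deterministic noise of a larger level is Donoho's idea [2]. For the Hölder classes treated there no factor $\frac12$ occurs: a Hölder function can have peaks in all cells at once. Conditions of the form $\sum e^{-a_I^2/2}\le1$ are familiar from maxima of independent Gaussian variables with unequal variances; see Chhor, Mukherjee and Sen [1] for a related testing problem. Step 4 follows the pattern of the strong converse for list decoding in information theory.

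## 3. SYSTEMS FROM CLASSES $(M_\nu)$ AND $(K^\beta)$

In this section
$$\sigma:=\min\Big\{\nu,\frac{\nu+\rho}3\Big\},\qquad\gamma=1-\frac\sigma\mu .$$

**PROPOSITION 3.1.** *Assume $(M_\nu)$ or $(K^\beta)$, and (1). Then the system is of class $(P_\sigma)$, with $\mathcal P_n$ consisting of $M_n:=\lceil n^{\nu+\rho-\sigma}\rceil$ equal intervals. For sufficiently large $q$,*
$$Q_n\le Cn^{(\rho-2\nu)_+}.$$
*For $\rho>2\nu$ we still have $Q_n\le C$, again for large $q$, if there is $s\in[2,\infty)$ such that for all $n$ and all polynomials $p$ of order $n$*
$$\|p\|_{L_s}\le Cn^{\nu-\rho/s}\|p\|_2. \tag{16}$$

*Proof.* In both cases $\sum_{k\le n}\|\varphi_k\|_\infty^2\le Cn^{2\nu}$. Thus the curve $\Phi_n(t):=(\varphi_k(t))_{k\le n}$ has Euclidean norm at most $Cn^\nu$ and Lipschitz constant at most $Cn^{\nu+\rho}$.

Let $p$ be a polynomial of order $n$ with $\|p\|_2=1$, and put $A:=\|p\|_\infty$. Then $|p|\ge A/2$ on an interval of length $c\min\{1,An^{-\nu-\rho}\}$. Since $\|p\|_2=1$, this forces $A\le Cn^{(\nu+\rho)/3}$. Hence $\|\Phi_n(t)\|_2\le Cn^\sigma$ for all $t$.

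For $X:=\sum_{k\le n}\xi_k\varphi_k$ and $t_0\in I\in\mathcal P_n$ we obtain
$$\mathbf E\sup_I|X|\le\mathbf E|X(t_0)|+\int_I\mathbf E|X'(t)|\,dt\le Cn^\sigma+Cn^{\nu+\rho}/M_n\le Cn^\sigma .$$
This is $(P_\sigma)$.

The Lipschitz constant of $p$ is at most $Cn^\sigma M_n$. If $\sup_I|p|>\eta n^\sigma$, then $|p|\ge\eta n^\sigma/2$ on a part of $I$ of length $c\eta/M_n$. The number of such cells is therefore at most
$$C\eta^{-s-1}M_nn^{-s\sigma}\|p\|_{L_s}^s .$$
For $s=2$ this is at most $C\eta^{-3}n^{\nu+\rho-3\sigma}=C\eta^{-3}n^{(\rho-2\nu)_+}$. If $\rho>2\nu$, then $\sigma=\nu$ and $M_n\asymp n^\rho$, so (16) bounds it by $C\eta^{-s-1}$. ∎

With $\Omega$ defined by these partitions, we obtain the following improvement of [6, Theorems 2.1 and 3.1].

**THEOREM 3.1.** *Assume $(M_\nu)$ or $(K^\beta)$, and (1). Let $\mu>\sigma$.*

1. Deterministic noise: *$e^{\det}(\delta)\le C\delta^\gamma$.*

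2. Gaussian white noise: *Estimates (9) and (10) hold, and $e(\delta)\le C(\delta\sqrt L)^\gamma$. If $\rho\le2\nu$, or if (16) holds, then*
$$\Big|e(\delta)-\tfrac12\Omega(\delta)\Big|\le C\delta^\gamma. \tag{17}$$

3. Uniformly bounded systems: *Under $(K^0)$, for any $\rho$, we have $e(\delta)\asymp(\delta\sqrt L)^{1-1/(2\mu)}$ as $\delta\to0$.*

*Proof.* For the first assertion use the method $S_Ny_\delta$ and (5). The second follows from Theorem 2.1, Proposition 3.1 and (6).

For the third, note that $\int_0^1\|\Phi_n\|_2^2\,dt=n$ forces $\sigma\ge\frac12$. Hence $\sigma=\nu=\frac12$ and $\rho\ge1$. Since $\|\Phi_n\|_2^2\le Cn$, the same identity shows that $\|\Phi_n\|_2^2\ge n/2$ on a set of measure at least $c$.

Take $\lambda:=\delta\sqrt{L/\mu}$ and $n:=\lfloor\lambda^{-1/\mu}\rfloor$. All polynomials of order $n$ and norm $\lambda$ lie in $W$. So at least $cN^\rho$ cells of $\mathcal P_N$ satisfy $\omega_I(\lambda)\ge\lambda\sqrt{n/2}\ge c\lambda^\gamma$. As $Q\le CN^{\rho-1}$, any family admissible for $\Omega_Q$ has $a_I^2\ge2\log(cN)\ge L/\mu$ on one of these cells. Thus $\Omega_Q(\delta)\ge c\lambda^\gamma$, and (10) gives the lower bound. ∎

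We turn to the sharpness of these estimates. We shall use the usual two-point bound: if $y\in W$ and $\|y\|_2\le\delta$, then
$$e^{\det}(\delta)\ge\|y\|_\infty,\qquad e(\delta)\ge c\|y\|_\infty. \tag{18}$$
Indeed, $y$ and $-y$ can produce the same deterministic data, and the total variation distance between $\mathbf P_y$ and $\mathbf P_{-y}$ is bounded away from one.

**THEOREM 3.2.** *Let $\beta>0$, $\rho>1$, $2\beta\le\rho\le2\beta+1$ and $\mu>\sigma$. The following holds as $\delta\to0$.*

1. *For each $\theta\in[0,1]$ there is a system obeying $(K^\beta)$ and (1) with $e^{\det}(\delta)\asymp\delta^\gamma$ and $e(\delta)\asymp\delta^\gamma L^{\theta\gamma/2}$.*

2. *There is a system obeying $(K^\beta)$ and (1) with $e(\delta)\asymp\delta^\gamma$, for which every summation method has maximal expected error at least $c\,\delta^\gamma L^{\gamma(1-\gamma)/2}$.*

*Proof.* Here $\sigma=(\nu+\rho)/3>\max\{\frac12,\beta\}$. Fix $\sigma'$ strictly between $\max\{\frac12,\beta\}$ and $\sigma$. We work with the blocks $n\le k<2n$, where $n=2^i$, $i\ge0$. Suppose we are given numbers
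$$cn^{\sigma'}\le h_{n,l}\le n^\sigma\quad(1\le l\le n),\qquad h_{n,1}=n^\sigma .$$
Since $\sigma'>\frac12$ and $\rho>1$, for small $c_0$ there are pairwise disjoint intervals in $[0,1]$ as follows: one of length $c_0h_{n,l}^{-2}$ for each $(n,l)$, and one of length $c_0n^{-\rho}$ for each $k$ in block $n$. Let $\psi_{n,l}$ and $\chi_k$ be the $L_2$-normalized tent functions on them.

Let $U=(u_{kl})$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, and put $b_n:=\frac12n^{\beta-\rho/2}\le\frac12$. Define
$$\varphi_k:=\sqrt{1-b_n^2}\,\sum_{l=1}^nu_{kl}\psi_{n,l}+b_n\chi_k,\qquad n\le k<2n .$$
This system is orthonormal. The first term has height at most $Cn^{\sigma-1/2}\le Cn^\beta$ and slope at most $Cn^{3\sigma-1/2}=Cn^{\beta+\rho}$. The second has height of order $n^\beta$ and slope of order $n^{\beta+\rho}$. So $(K^\beta)$ and (1) hold. Applying (18) to $y=(2n)^{-\mu}\sum_ku_{k1}\varphi_k$ with $N\le n<2N$ gives $e^{\det}(\delta)\ge c\tau$ and $e(\delta)\ge c\tau$.

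We apply Theorem 2.1 with partitions adapted to this system. Let $\mathcal P_m$ consist of the supports of the tents from the blocks $n\le m$, together with the rest of $[0,1]$. On the support of $\psi_{n,l}$, a function $y$ is a tent of height comparable to $h_{n,l}|\sum_ku_{kl}y_k|$. On the support of $\chi_k$ it is a tent of height comparable to $n^\beta|y_k|$. Hence $(P_\sigma)$ holds with $q=2$ and $Q_m\le C$, and so does (17). On the support $I$ of $\psi_{n,l}$,
$$\omega_I(\lambda)\asymp h_{n,l}\min\{\lambda,n^{-\mu}\}. \tag{19}$$
On the support of $\chi_k$ the same holds with $n^\beta$ in place of $h_{n,l}$. On the last cell of $\mathcal P_N$ we have $\omega_I\le C\tau$.

*Assertion 1.* Put $m_1:=1$ and $m_n:=\lfloor2^{i^\theta}\rfloor$ for $n=2^i>1$. Let $h_{n,l}:=n^\sigma$ for $l\le m_n$, and call these tents tall. Let $h_{n,l}:=n^{\sigma'}$ otherwise.

Choose $a_I^2:=2\log(4m_nN/n)$ on the tall tents of block $n$, and $a_I:=C\sqrt L$ on all other cells. This family is admissible for $\Omega$. The other cells contribute at most $C(\delta\sqrt L)^{1-\sigma'/\mu}+C\tau\le C\tau$. By (19), a tall tent contributes at most
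$$C(\delta L^{\theta/2})^\gamma+C\delta n^\sigma\sqrt{\log(N/n)}\le C(\delta L^{\theta/2})^\gamma .$$
Conversely, take a block $n\le N$ with $n\asymp(\delta L^{\theta/2})^{-1/\mu}$. Every admissible family has $a_I^2\ge2\log m_n\ge cL^\theta$ on one of its tall tents. Thus $\Omega(\delta)\asymp(\delta L^{\theta/2})^\gamma$. The assertion follows from (17), Theorem 3.1 and the lower bounds $c\tau$ found above.

*Assertion 2.* Let $h_{n,l}:=n^\sigma i^{-\gamma/2}$ for $l\ge2$, and choose the $a_I$ as before with $m_n=1$. The tents with $l=1$ contribute at most $C\tau$. A tent with $l\ge2$ contributes at most $CL^{-\gamma/2}(\delta\sqrt L)^\gamma= C\tau$ if $n\ge\sqrt N$, and at most $C\delta\sqrt L\,N^{\sigma/2}\le C\tau$ otherwise. Hence $e(\delta)\asymp\tau$.

Now consider a summation method with arbitrary factors $\alpha_k$. Put $\lambda:=\delta L^{(1-\gamma)/2}$, take a block $n\asymp\lambda^{-1/\mu}$, and let $\bar\alpha$ be the mean of the $\alpha_k$ over this block.

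If $\bar\alpha\le\frac12$, take $y=(2n)^{-\mu}\sum_ku_{k1}\varphi_k$. The bias at the peak of $\psi_{n,1}$ is at least $c(1-\bar\alpha)n^{\sigma-\mu}\ge c\lambda^\gamma$.

If $\bar\alpha>\frac12$, take $y=0$. The expected error is at least
$$c\,\delta\, n^\sigma L^{-\gamma/2}\ \mathbf E\max_{l\ge2}|(Bv)_l|,\qquad B:=U^T\operatorname{diag}(\alpha_k)\,U,$$
where $v$ is a standard Gaussian vector in $\mathbb R^n$. The expectation does not change if $B$ is replaced by $DBD$, with $D$ a diagonal matrix of signs. All diagonal entries of $B$ equal $\bar\alpha$, so the average of these matrices is $\bar\alpha\,\mathrm{Id}$. By convexity the expectation is at least $\bar\alpha\,\mathbf E\max_{l\ge2}|v_l|\ge c\sqrt L$. The error is again at least $c\lambda n^\sigma\ge c\lambda^\gamma$. ∎

*Remark 3.1.* The restriction $\rho\ge2\beta$ is forced by $(K^\beta)$ and (1). To see this, apply the argument bounding $A$ in Proposition 3.1 to $p=\varphi_k$. Since (1) becomes weaker as $\rho$ grows, the case $\theta=1$ shows that the rates in Theorem 3.1 are best possible on $(K^\beta)$ for all $\beta>0$ and $\rho>1$ for which such systems exist. Solodky and Volynets [10] found a failure of summation methods in a different setting, for Hermite functions with deterministic $l_p$ noise.

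For $\rho>2\nu$ the factor $\frac12$ can be lost.

**THEOREM 3.3.** *Let $\mu>\nu>\frac12$, $\rho>2\nu$ and $0<\eta<\frac12$. There are a system obeying $(M_\nu)$ and (1), and a sequence of noise levels tending to zero, along which*
$$e(\delta)\ge(1-\eta)\,\Omega(\delta)\qquad\text{and}\qquad e(\delta)\ge c\,\frac{(\delta\sqrt L)^\gamma}{\log L}.$$
*Thus (17) fails for this system. Moreover, neither the factor $1$ in front of $\Omega$ in (10) nor the power of $1+\log Q$ in (9) can be lowered in general.*

*Proof.* Fix a large multiple $b$ of $4$ and an integer $m\ge1/(\rho-2\nu)$. For all sufficiently large $i$ put
$$d_i:=2^i,\qquad n_i:=b^{md_i},\qquad H_i:=\frac{n_i^\nu}{i\sqrt{d_i}},\qquad E_i:=\frac{n_i^{\nu-\mu}}i .$$
Choose disjoint intervals $J_i\subset[\frac12,1]$ of length $2H_i^{-2}$, each with an affine coordinate $s\in[0,1]$. For $1\le l\le d_i$ let $\varphi_{n_i+l}:=H_i\sin(2\pi b^ls)$ on $J_i$. For all other indices let $\varphi_k(t):=2\sin(2\pi kt)$ on $[0,\frac12]$. Extend all these functions by zero. The system is orthonormal. It satisfies $(M_\nu)$ because $\sum i^{-2}<\infty$, and (1) because $b^{d_i}H_i^2\le n_i^\rho$.

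We drop the index $i$ from $d_i,n_i,H_i$ and take $\delta:=b\,n^{-\mu}d^{-1/2}$. Then $L\asymp d$ and $\delta\sqrt L\asymp n^{-\mu}$, so $E_i\asymp(\delta\sqrt L)^\gamma/\log L$.

To bound $\Omega(\delta)$ by (6), let $y\in W$ with $\|y\|_2\le C\delta\sqrt L$. By the Cauchy–Schwarz inequality, $|y|$ is at most $E_j\le E_i$ on $J_j$ for $j\ge i$, at most $Cn^{\nu/2-\mu}$ on $J_j$ for $j<i$, and at most $Cn^{1/2-\mu}$ on $[0,\frac12]$. So $\Omega(\delta)\le E_i$ for large $i$.

For the lower bound we use the inequality
$$\sup_s\sum_{l=1}^dc_l\sin(2\pi b^ls)\ge(1-2\pi/b)\sum_{l=1}^d|c_l|. \tag{20}$$
It is obtained by choosing the $(l+1)$st digit of $s$ in base $b$ as $b/4$ or $3b/4$, according to the sign of $c_l$.

Put $u:=(n+d)^{-\mu}d^{-1/2}$ and $y:=u\sum_l\epsilon_l\varphi_{n+l}\in W$, with independent uniform signs $\epsilon_l$. Given the data, the signs are independent, with probabilities $p_l^+$ and $p_l^-$. Construct a second vector $\epsilon'$ with the same conditional law, coordinate by coordinate, so that $\epsilon_l'=-\epsilon_l$ with conditional probability $2\min\{p_l^+,p_l^-\}$. Then $\mathbf P(\epsilon_l'=\epsilon_l)$ is the total variation distance between $\mathcal N(u,\delta^2)$ and $\mathcal N(-u,\delta^2)$, which is at most $u/\delta\le1/b$.

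Let $y'$ correspond to $\epsilon'$. Every method has the same mean error for $y$ and for $y'$. By (20),
$$e(\delta)\ge\tfrac12\mathbf E\|y-y'\|_\infty\ge(1-2\pi/b)(1-1/b)\,uHd .$$
Since $uHd/E_i\to1$, both inequalities follow if $b$ is large enough. The final statements follow from them and from $\log Q\le CL$. ∎

## 4. THE HAAR SYSTEM AND OTHER CLASSICAL SYSTEMS

The Haar system does not satisfy (1), but Theorem 2.1 applies to it directly. Let $\varphi_1:=1$. For $k\ge0$ and $0\le j<2^k$ let $\varphi_{2^k+j+1}$ be the normalized Haar function on $[j2^{-k},(j+1)2^{-k})$, extended to $t=1$ by continuity. For $\mu>\frac12$ put $\gamma=1-1/(2\mu)$ and
$$G(\lambda):=\sup\Big\{\sum_{k\in\mathbb Z}2^{k/2}c_k:\ \sum_kc_k^2\le\lambda^2,\ \sum_k2^{2k\mu}c_k^2\le1\Big\}.$$
The function $G$ is finite and nondecreasing, and $G(\lambda)/\lambda$ is nonincreasing. A shift of the index gives $G(2^{-\mu}\lambda)=2^{1/2-\mu}G(\lambda)$. So $\lambda^{-\gamma}G(\lambda)$ is a positive continuous periodic function of $\log\lambda$. The upper bound for white noise in [6, Theorem 4.1] can now be replaced by an asymptotic equality.

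**THEOREM 4.1.** *For the Haar system and $\mu>\frac12$,*
$$e(\delta)=\big(\tfrac12+o(1)\big)\,G\big(\delta\sqrt{2L/\mu}\big),\qquad\delta\to0 .$$

*Proof.* For $2^{m-1}<n\le2^m$ let $\mathcal P_n$ consist of the dyadic intervals of length $2^{-m}$. Polynomials of order $n$ are constant on these cells, and $\sum_{k\le n}\varphi_k^2\le2^m$. So $(P_{1/2})$ holds with $q=2$, and Chebyshev's inequality gives $Q_n\le2$.

At a point $t$ exactly one Haar function of each level $k$ is nonzero. It has modulus $2^{k/2}$, and its index lies between $2^k$ and $2^k(1+t)+1$. This gives $\omega_I(\lambda)\le G(\lambda)+\lambda$ for every cell.

Fix $0<\eta<1$ and $k_0$ with $2^{-k_0}\le\eta$. Take a sequence admissible for $G(\lambda)$, discard the levels $k<k_0$, and multiply the rest by $(1+2\eta)^{-\mu}$. This shows that
$$\omega_I(\lambda)\ge(1+2\eta)^{-\mu}G(\lambda)-2^{k_0/2}\lambda,\qquad I\subset[0,\eta].$$
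There are at most $2N$ cells, and at least $\eta N-1$ of them lie in $[0,\eta]$. Hence the constant family $a_I^2=2\log(2N)$ is admissible, while every admissible family has $a_I^2\ge2\log(\eta N-1)$ for some $I\subset[0,\eta]$. Letting first $\delta\to0$ and then $\eta\to0$, we get $\Omega(\delta)\sim G(\delta\sqrt{2L/\mu})$. The claim follows from (9). ∎

We close with two applications of (17). In the first, few cells matter and the logarithm disappears. In the second, all cells matter equally.

*Example 4.1.* The Legendre system has $\|\varphi_k\|_\infty=\varphi_k(1)=\sqrt{2k-1}$, and (1) holds with $\rho=2$ by Markov's inequality for polynomials. So $\nu=\sigma=1$ and there are $N^2$ cells. Let $\mu>1$.

Bernstein's inequality [11, Theorem 7.3.3] gives $\varphi_k(t)^2\le C(t(1-t))^{-1/2}$. Together with the uniform bound, this shows that $\varphi_k^2\le CNj^{-1/2}$ for $k\le N$ on the $j$th cell from the nearer end point. Arguing as in Proposition 2.1, we get on this cell
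$$\omega_I(\delta a)\le CN^{1/2}j^{-1/4}(\delta a)^{1-1/(2\mu)}+C\tau\le C\tau\big(1+j^{-1/4}a^{1-1/(2\mu)}\big).$$
The admissible choice $a^2=2\log(4j^2)$ yields $\Omega(\delta)\le C\tau$. For the lower bound apply (18) to $y=N^{-\mu-1}\sum_{k\le N}\varphi_k(1)\varphi_k$. Thus $e(\delta)\asymp\delta^{1-1/\mu}$.

*Example 4.2.* For $\rho\in\{1,2\}$ and $\mu>\frac12$ let
$$\varphi_{2k-1}(t):=\sqrt2\cos(2\pi k^\rho t),\qquad\varphi_{2k}(t):=\sqrt2\sin(2\pi k^\rho t).$$
Here $\nu=\sigma=\frac12$. For $\rho=2$, condition (16) holds with $s=16$. Indeed, by Jacobi's formula a positive integer $l$ has at most $Cl^3$ representations as a sum of eight squares. So the Cauchy–Schwarz inequality gives $\|P^8\|_2^2\le Cn^6\|P\|_2^{16}$ for $P=\sum_{k\le n}c_ke^{2\pi ik^2t}$.

Put $J:=\int_0^\infty(1+x^{2\mu})^{-1}dx$, $\alpha:=\lambda^2(1-\gamma)/\gamma$ and $w_k:=(1+\alpha k^{2\mu})^{-1}$. Since $\sum_{k\le n}\varphi_k^2=n+O(1)$, we have, uniformly in $t$ as $\lambda\to0$,
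$$\sum_kw_k\varphi_k(t)^2\sim J\alpha^{\gamma-1},\qquad\sum_kw_k^2\varphi_k(t)^2\sim\gamma J\alpha^{\gamma-1}.$$
For $y\in W$ with $\|y\|_2\le\lambda$, the Cauchy–Schwarz inequality gives $y(t)^2\le(\lambda^2+\alpha)\sum_kw_k\varphi_k(t)^2$. By the two relations above, a multiple of $\sum_kw_k\varphi_k(t)\varphi_k$ attains this bound asymptotically. As there are $N^\rho$ cells, (17) gives
$$e(\delta)\sim\frac12\Big(\frac J{\gamma^\gamma(1-\gamma)^{1-\gamma}}\Big)^{1/2}\Big(\delta\sqrt{2\rho L/\mu}\Big)^\gamma .$$
So the Lipschitz exponent, which does not appear in the rate (2), enters the leading constant.
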